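# Proximal Causal Inference Requires Both Bridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a counterfactual outcome mean from two proxies of an unmeasured confounder. Proximal methods postulate that an outcome or a treatment confounding bridge function exists, and it is known that either postulate makes the other bridge function necessary for $\sqrt n$-estimation. We remove the postulate. Under latent unconfoundedness and overlap alone, the mean is $\sqrt n$-estimable only if both bridge functions exist, and they must solve their integral equations conditionally on the confounder itself. Neither completeness nor uniqueness is assumed. For bounded densities we determine the information bound up to constants, and show that at every sample size the attainable accuracy is limited by the harder of the two equations. For a treatment given at $K$ times, each of the $2K$ bridge functions is necessary outside two explicit exceptions. One exception yields a $\sqrt n$-consistent estimator in a model with no second outcome bridge. We also show that no single estimator is asymptotically linear at all laws with smooth bridge functions.

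## 1 Introduction

Observational studies rarely record every common cause of treatment and outcome, but they often record variables related to the missing ones. Proximal causal inference uses two such proxies to recover a counterfactual mean (Miao et al., 2018; Tchetgen Tchetgen et al., 2024). It rests on assumptions of two kinds. The first is a conditional independence, which can be defended from subject knowledge. The second is that a Fredholm integral equation has a solution, called a confounding bridge function (Kallus et al., 2021; Ying et al., 2023; Cui et al., 2024). The second is harder to interpret, and one may ask whether it belongs to the problem or only to the method. A flexible model for the confounder, as in Louizos et al. (2017), might seem to avoid it.

Zhang et al. (2023) gave a partial answer. Adapting an argument of Severini and Tripathi (2012), they showed that if one of the two observed-data equations is solvable throughout the model, then $\sqrt n$-estimability requires a solution to the other. Later work on inference, efficiency and irregularity also starts from a model in which at least one equation is solvable (Bennett et al., 2023; Chen and Xie, 2025; Graham and Rotnitzky, 2026). This leaves open whether any bridge function is needed at all. We show that both are. We work in the latent variable model itself, without completeness or compactness conditions, and we extend the conclusion to time-varying treatments.

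We use the link between $\sqrt n$-estimability and the existence of a gradient (van der Vaart, 1991), and the double robustness of gradients in factorized models (Robins and Rotnitzky, 2001). Related calculations for other latent variable models appear in Bonhomme (2012) and Zhou and Tchetgen Tchetgen (2024). The new step is to average an arbitrary gradient with the outcome variables drawn at one value of the confounder and the treatment variables drawn at another. Comparing the two orders of integration produces the bridge functions.

The paper proceeds as follows. Section 2 treats a point exposure and Section 3 a time-varying treatment. Section 4 asks whether the necessary conditions suffice for asymptotically linear estimation, and Section 5 is a discussion. Longer proofs are in Appendix A. Appendix B covers a larger class of functionals, including the average treatment effect.

## 2 Identification and $\sqrt n$-Estimability

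Let $A$ be a binary treatment, $Y$ an outcome with potential values $Y(0),Y(1)$, $X$ the measured covariates and $U$ an unmeasured confounder. Let $Z$ and $W$ be the treatment and outcome proxies. We observe $n$ independent copies of $O=(X,W,Z,A,Y)$, and the target is $\mu=E[Y(1)]$.

**Assumption 1.** (Consistency and latent unconfoundedness) $Y=Y(A)$, and $(Z,A)\perp(Y(a),W)\mid U,X$ for $a=0,1$.

Each variable other than $A$ takes values in a standard Borel space with a reference probability measure. The reference measure of $Y$ is not a point mass. Densities, integrals, "almost every", and the $L_2$ and $L_1$ norms $\|\cdot\|$ and $\|\cdot\|_1$ refer to products of these measures. Under Assumption 1, a density for the law $P$ of $(U,O)$ has the form

$$
p_1(u,x,w)\,g(z,a\mid u,x)\,p_2(y\mid u,x,w,a), \tag{1}
$$

and every density of this form can occur. Our model consists of all of them. Write $f_a(w,y\mid u,x)$ for the density of $(W,Y(a))$ given $(U,X)$, and $p$ for other marginal and conditional densities. Put $\pi(U,X)=P(A=1\mid U,X)$ and $m(U,X)=E[Y(1)\mid U,X]$. The next two assumptions concern only the true law.

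**Assumption 2.** (Overlap) The density (1) is positive, $E|Y(1)|<\infty$, and for almost every $(u,u',x)$,

$$
\int\frac{f_0(w,y\mid u,x)^2\,g(z,0\mid u',x)^2}{p(w,z,0,y\mid x)}\,dw\,dz\,dy<\infty .
$$

**Assumption 3.** (Bounded densities) $|Y|\le1$, and the three factors in (1) lie in $[1/\kappa,\kappa]$ for some $\kappa$.

Assumption 3 implies Assumption 2. The latter also allows unbounded proxies. For example, suppose that $(Z,W,Y(0))$ is Gaussian given $(U,X)$, with a nonsingular covariance free of $U$, and that the log odds of treatment are affine in $Z$. The integrand then has Gaussian tails.

Define

$$
(Th)(u,x)=E[h(W,X)\mid u,x],\qquad (Dq)(u,x)=E[Aq(Z,X)\mid u,x].
$$

An *outcome bridge* $h$ and a *treatment bridge* $q$ are solutions of

$$
Th=m,\qquad Dq=1, \tag{2}
$$

where the integrals converge absolutely for almost every $(u,x)$. Integrable solutions of (2) also solve the observed-data equations $E[Y-h\mid Z,A=1,X]=0$ and $E[Aq\mid W,X]=1$. The reverse implication is usually obtained from completeness.

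### 2.1 Gradients

A *path* $P_t$ multiplies each factor of (1) by $1+t\sigma_j$, where $\sigma_j$ is a bounded function of the arguments of that factor and has mean zero under it. Its score is $\sigma=\sum_j\sigma_j$. Let $\dot\mu(\sigma)$ be the derivative of $\mu(P_t)$ at zero. The information bound is

$$
V=\sup_\sigma\frac{\dot\mu(\sigma)^2}{E[E(\sigma\mid O)^2]},\qquad 0/0=0 .
$$

A *gradient* is a function $\phi(O)$ with finite variance such that $E\phi=\mu$ and $E[\phi\sigma]=\dot\mu(\sigma)$ for every path.

**Definition 1.** The mean is *$\sqrt n$-estimable at $P$* if there are estimators $\hat\mu_n$ and a constant $M$ such that, along every path and with $t_n=n^{-1/2}$,

$$
\limsup_n P_{t_n}\{\sqrt n\,|\hat\mu_n-\mu(P_{t_n})|>M\}\le 1/3 .
$$

Every regular estimator has this property. The estimators may be tailored to $P$, which makes the necessity results below stronger.

**Lemma 1.** *The mean is $\sqrt n$-estimable at $P$ if and only if $V<\infty$, and this holds if and only if a gradient exists. In that case $V$ is the smallest variance of a gradient.*

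*Proof.* If $V<\infty$, the map $E(\sigma\mid O)\mapsto\dot\mu(\sigma)$ is well defined and bounded, so the Riesz theorem gives a gradient with variance $V$. By Cauchy–Schwarz, $V\le\operatorname{Var}\phi$ for every gradient. Under $P_{t_n}$, the sample mean of a gradient has bias $o(n^{-1/2})$ and variance $\{\operatorname{Var}\phi+o(1)\}/n$. It therefore satisfies Definition 1.

If $V=\infty$, then for any $M>0$ some path has $|\dot\mu(\sigma)|\ge3M$ and $E[E(\sigma\mid O)^2]\le0.01$. The $\chi^2$ divergence between the observed samples from $P_{t_n}$ and $P$ has limit at most $e^{0.01}-1$, so their total variation distance is eventually below $0.1$. For any estimator, the two error probabilities in Definition 1 then sum to at least $0.9$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, a function $\phi(O)$ with finite variance is a gradient if and only if there is a function $F(u,x,w)$ such that, almost everywhere and for $a=0,1$,*

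$$
\int\phi(x,w,z,a,y)\,f_a(w,y\mid u,x)\,dw\,dy=m(u,x), \tag{3}
$$

$$
\int\phi(x,w,z,a,y)\,g(z,a\mid u,x)\,dz=ay+(1-2a)F(u,x,w). \tag{4}
$$

*Proof.* Perturbing $p_1$, $g$ and $p_2$ separately shows that $\phi$ is a gradient exactly when the following hold:

1. $E[\phi\mid U,X,W]=E[Y(1)\mid U,X,W]$.
2. $E[\phi\mid U,X,Z,A]=E[\phi\mid U,X]$.
3. $E[\phi\mid U,X,W,A,Y]-AY/\pi(U,X)$ does not depend on $Y$.

The third condition says that the left side of (4) equals $ay+F_a(u,x,w)$ for some $F_0,F_1$. Given this, the first says that $F_0+F_1=0$, and then the second is (3). Since (1) is positive, almost sure identities hold almost everywhere. ∎

### 2.2 Necessity of both bridge functions

Let

$$
H(x)=\inf_h E[1+h(W)^2\mid X=x],\qquad Q(x)=\inf_q E[q(Z)^2\mid X=x].
$$

The infima are over solutions of (2) at the given $x$, and are infinite if there are none. Under Assumption 3, $c$ and $C$ denote positive constants depending only on $\kappa$ and the reference measure of $Y$.

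**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\mu$ is $\sqrt n$-estimable at $P$, then both equations in (2) have solutions.*

*(ii) If $h$ and $q$ solve (2) and*

$$
h(W,X)+Aq(Z,X)\{Y-h(W,X)\} \tag{5}
$$

*has finite variance, then (5) is a gradient.*

*(iii) Under Assumption 3,*

$$
c\,E[H(X)Q(X)]\le 1+V\le C\,E[H(X)Q(X)] .
$$

*In particular, under Assumption 3, $\mu$ is $\sqrt n$-estimable if and only if there are square integrable bridges for which (5) has finite variance.*

*Proof of (i) and (ii).* Let $\phi$ be a gradient, and consider

$$
\int\phi(x,w,z,0,y)\,f_0(w,y\mid u,x)\,g(z,0\mid u',x)\,dw\,dz\,dy .
$$

By Cauchy–Schwarz and Assumption 2, this converges absolutely for almost every $(u,u',x)$. We may integrate first over $z$ using (4), or first over $(w,y)$ using (3). The result is

$$
\int F(u',x,w)\,p(w\mid u,x)\,dw=\{1-\pi(u',x)\}\,m(u,x). \tag{6}
$$

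Fix a value $u'$ for which (6) holds for almost every $(u,x)$. Then $h(w,x)=F(u',x,w)/\{1-\pi(u',x)\}$ is an outcome bridge.

Next fix $w$ and $y\ne y'$ such that (4), with $a=1$, holds at both $(w,y)$ and $(w,y')$ for almost every $(u,x)$. Subtracting the two identities shows that

$$
q(z,x)=\frac{\phi(x,w,z,1,y)-\phi(x,w,z,1,y')}{y-y'}
$$

is a treatment bridge. This proves (i). For (ii), the function (5) satisfies (3) and (4) with $F=(1-\pi)h$. ∎

Part (iii) is proved in Appendix A.

Under Assumption 3, both $\dot\mu(\sigma)$ and $E(\sigma\mid O)$ are continuous in $\sigma\in L_2(P)$. Hence $V$ is unchanged by any restriction of the model that leaves a dense space of scores. For example, take an increasing sequence of parametric latent variable models whose scores become dense. Their Cramér–Rao bounds for $\mu$ diverge unless both bridges exist.

### 2.3 Finite samples and identification

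The two equations also govern accuracy away from the $\sqrt n$ rate. For $0<r\le1/2$ and $\varepsilon\ge0$, let

$$
\omega(r,\varepsilon)=\inf_{h\in L_2}\{r\|m-Th\|_1+\varepsilon\|h\|\}+\inf_{q\in L_2}\{r\|1-Dq\|_1+\varepsilon\|q\|\}.
$$

Let $\mathcal N_r$ be the set of laws of the form (1) with two properties. Their density lies between $1-r$ and $1+r$ times that of $P$, and their joint density of $(U,X,W,Z)$ on $\{A=1\}$ equals that of $P$. Thus the relation between the proxies and the confounder is known in the treated arm, and any completeness condition for that arm is preserved.

**Theorem 2.** *Under Assumptions 1 and 3, for all $n$ and $r$,*

$$
c\,\omega(r,n^{-1/2})\le\inf_{\hat\mu_n}\sup_{P'\in\mathcal N_r}E_{P'}|\hat\mu_n-\mu(P')|\le C\{\omega(r,n^{-1/2})+r^2\}.
$$

*Moreover, some $P'\in\mathcal N_r$ has the same observed law as $P$ and satisfies $|\mu(P')-\mu|\ge c\,\omega(r,0)$.*

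The two approximation errors add, so an exact solution of one equation cannot compensate for the other. If $U$ and $X$ take finitely many values, the ranges of $T$ and $D$ are closed. The absence of either bridge then implies that $\mu$ is not identified, even among laws arbitrarily close to $P$ with the same latent classes.

## 3 Time-Varying Treatments

At times $k=1,\dots,K$, let

$$
L_k=(U_k,X_k),\qquad R_k=(L_k,W_k),\qquad S_k=(Z_k,A_k),
$$

and put $R_{K+1}=Y$. Bars denote histories, and $I_k=A_1\cdots A_k$. Everything except $\bar U_K$ is observed. The model consists of the densities $\Pi_{K+1}\Gamma_K$, where

$$
\Pi_k=\prod_{j\le k}p_j(r_j\mid\bar r_{j-1},\bar a_{j-1}),\qquad
\Gamma_k=\prod_{j\le k}g_j(s_j\mid\bar l_j,\bar s_{j-1}).
$$

Thus $Z$ affects the variables $R_k$ only through treatment, and $W$ affects the variables $S_k$ only through $L$. This is a structural version of the model of Ying et al. (2023), and it reduces to (1) when $K=1$. The target is $\mu=E[Y(1,\dots,1)]$. Paths, gradients and Lemma 1 carry over unchanged.

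**Assumption 4.** (Bounded densities) $|Y|\le1$, and the true factors $p_j$ and $g_j$ lie in $[1/\kappa,\kappa]$.

With all treatments set to one, define the following functions of $\bar l_k$:

$$
T_kh=\int h\,\Pi_k\,d\bar w_k,\qquad
D_kq=\int q\,\Gamma_k\,d\bar z_k,\qquad
M_k=\int y\,\Pi_{K+1}\,dy\,d\bar w_K\,dl_{k+1}\cdots dl_K .
$$

Let $D_0$ be the identity on constants. Note that $\mu=\int M_1\,dl_1$. The $k$th *outcome equation*, for $h_k(\bar w_k,\bar x_k)$, and the $k$th *treatment equation*, for $q_k(\bar z_k,\bar x_k)$, are

$$
T_kh_k=M_k,\qquad D_kq_k=1 .
$$

These are the usual sequential bridge equations, since they are equivalent to

$$
E[Y(1,\dots,1)-h_k\mid\bar L_k,I_{k-1}=1]=0,\qquad
E[q_k\mid\bar L_k,I_k=1]=\prod_{j\le k}P(A_j=1\mid\bar L_j,I_{j-1}=1)^{-1}.
$$

An equation is *solvable at $\bar x_k$* if it has a square integrable solution with $\bar x_k$ held fixed.

A bridge can be dispensable when a neighboring equation can be solved, to arbitrary accuracy, from the data of the previous period.

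**Definition 2.** Fix $\bar x_k$. Treatment equation $k$ is *inherited* if $(1,1)$ lies in the $L_2$ closure of

$$
\{(D_{k-1}v,D_kv):v\in L_2(\bar z_{k-1})\}.
$$

For $k<K$, outcome equation $k+1$ is *inherited* if $M_{k+1}$ lies in the closure of $\{T_{k+1}v:v\in L_2(\bar w_k)\}$ in $L_2(\bar u_{k+1},x_{k+1})$.

**Theorem 3.** *Suppose that Assumption 4 holds and $\mu$ is $\sqrt n$-estimable at $P$. Then, for every $k$ and almost every $\bar x_k$:*

*(i) outcome equation $k$ is solvable, unless treatment equation $k$ is inherited;*

*(ii) treatment equation $k$ is solvable, unless $k<K$ and outcome equation $k+1$ is inherited.*

*The solutions can be chosen jointly measurable. Conversely, suppose that all $2K$ equations have solutions, and put $h_{K+1}=Y$. Then*

$$
h_1+\sum_{k=1}^K I_k\,q_k\,(h_{k+1}-h_k) \tag{7}
$$

*is a gradient whenever each of its terms is square integrable.*

The exceptions do not arise when the proxies have no carry-over effects at the true law and each period brings new prognostic information.

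**Corollary 1.** *Suppose that Assumption 4 holds and that, for each $k\ge2$ and on $\{I_{k-1}=1\}$:*

*(a) $A_k\perp\bar Z_{k-1}\mid\bar L_k$ and $L_k\perp\bar W_{k-1}\mid\bar L_{k-1}$;*

*(b) for almost every $\bar x_{k-1}$, the function $E[Y(1,\dots,1)\mid\bar l_k,I_{k-1}=1]$ is not a function of $\bar l_{k-1}$ alone.*

*Then $\sqrt n$-estimability requires all $2K$ equations to be solvable almost everywhere. If the covariates take finitely many values, this is also sufficient.*

*Proof.* Let $\pi_k=P(A_k=1\mid\bar L_k,I_{k-1}=1)\le1-1/\kappa$. For $v\in L_2(\bar z_{k-1})$ we have $D_kv=\pi_kD_{k-1}v$, trivially for $k=1$ and by (a) otherwise. So no treatment equation is inherited.

By (a) again, $T_{k+1}v/T_{k+1}1$ is a function of $\bar l_k$ for every $v\in L_2(\bar w_k)$. By (b), $M_{k+1}/T_{k+1}1$ is not. So no outcome equation is inherited.

With finitely many covariate values, the terms of (7) are square integrable, because the density is bounded and $q_k$ and $h_{k+1}-h_k$ share only the covariates as arguments. ∎

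For two periods and a categorical confounder, the exceptions can be described completely.

**Corollary 2.** *Suppose that Assumption 4 holds, $K=2$, there are no covariates, and $\bar U_2$ takes finitely many values. Then $\mu$ is $\sqrt n$-estimable if and only if $h_1$ exists and at least one of the following holds, with all functions square integrable:*

*(a) $h_2$, $q_1$ and $q_2$ exist;*

*(b) $q_2$ exists, and a function of $W_1$ solves outcome equation 2;*

*(c) a function $v(Z_1)$ solves both treatment equations, and some $\tilde h(\bar W_2,Y)$ satisfies*

$$
E[\tilde h\mid\bar U_2,A_1=1,A_2=0]=E[Y\mid\bar U_2,A_1=1,A_2=1].
$$

*In case (c), a gradient is*

$$
h_1+A_1v(Z_1)\{A_2Y+(1-A_2)\tilde h-h_1\}. \tag{8}
$$

In case (c) the first treatment proxy serves as an instrument for the second treatment. The outcome of those who stop treatment takes the place of an outcome proxy.

**Example.** Let $U_1,W_1,W_2,Z_2$ be constant. Let $(Z_1,A_1,U_2)$ be uniform on $\{0,1,2\}\times\{0,1\}\times\{1,2\}$, let $Y$ be binary, and let

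$$
P(A_2=0\mid\text{past})=\frac{1+I(Z_1=U_2)}3,\qquad P(Y=1\mid\text{past})=\frac{U_2+A_2}4 .
$$

There is no $h_2$, since the outcome mean varies with $U_2$ and there is no outcome proxy. Yet (c) holds with $(v(0),v(1),v(2))=(18,-6,-6)$ and $\tilde h=Y+1/4$. The linear systems for $v$ and $\tilde h$ are square and nonsingular, so both facts persist on an open set of laws with these supports. On that set $v$ is the unique solution of

$$
E[A_1v]=1,\qquad E[A_1(1-A_2)v]=0,\qquad E[A_1(1-A_2)Yv]=0,
$$

and $\mu=E[A_1A_2Yv]$. Replacing expectations by sample means gives an asymptotically normal estimator.

## 4 Estimation

The estimator in Lemma 1 depends on $P$. Feasible asymptotically linear estimators are available when, in addition, a bridge satisfies a representer or source condition (Zhang et al., 2023; Bennett et al., 2022, 2023). One might hope to replace that condition by smoothness of the two bridges. Without uniqueness this is impossible.

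Let $\mathcal P$ be the set of laws of the form (1) with no covariates, $W,Z\in[0,1]$ and $Y\in\{-1,1\}$, such that:

1. Assumption 3 holds with $\kappa=3$ and uniform reference measures for $W,Z,Y$;
2. the observed density is infinitely differentiable in $(w,z)$;
3. both equations in (2) have infinitely differentiable solutions.

**Theorem 4.** *Suppose that $\hat\mu_n$ is asymptotically linear at every law in $\mathcal P$ with finitely many latent classes. Then there is a law in $\mathcal P$ at which $\sqrt n(\hat\mu_n-\mu)$ is not bounded in probability. In particular, no estimator is asymptotically linear throughout $\mathcal P$.*

Graham and Rotnitzky (2026) show that, under non-uniqueness, asymptotically linear estimators are biased along local alternatives with a singular value of order $n^{-1/2}$. Our proof superposes infinitely many alternatives of that kind to obtain failure at one fixed law, in the spirit of Ritov and Bickel (1990).

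## 5 Discussion

For a point exposure, the two integral equations of proximal causal inference follow from latent unconfoundedness, overlap and $\sqrt n$-estimability. A method that avoids them must use further restrictions or give up $\sqrt n$-estimability in the sense of Definition 1.

Some overlap is needed. If $U=(W,Z)$, ordinary adjustment works although neither bridge need exist. Our results do not cover smaller models with a third conditionally independent proxy (Deaner, 2022; Guo et al., 2026). For time-varying treatments, we have not described the inherited cases beyond Corollary 2, and with continuous covariates our necessary and sufficient conditions differ by a moment condition.

## Appendix A: Lemmas and Proofs

Under Assumption 3 or 4, $L_2(P)$ norms are equivalent to the reference norms. Let $\bar y$ and $s_y^2>0$ be the mean and variance of the reference measure of $Y$.

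We often work at a fixed covariate value. For a bounded operator $B$, the component of $b$ orthogonal to its range is $\lim_{\lambda\downarrow0}\lambda(BB^*+\lambda)^{-1}b$. The minimum norm solution of $Bv=b$, when there is one, is $\lim_{\lambda\downarrow0}B^*(BB^*+\lambda)^{-1}b$. These formulas show that the objects constructed below can be chosen measurably in the covariates.

**Proof of Theorem 1(iii).** Fix $x$ and suppress it. Every treatment bridge satisfies $1=Dq\le\kappa\|q\|$, so $Q\ge c$. For the minimum norm bridges, the conditional second moment of (5) is therefore at most $CHQ$. Together with (ii), this gives the upper bound.

For the lower bound, let $\phi$ be a gradient and put $\phi_1(w,z,y)=\phi(w,z,1,y)$. By (4), the function

$$
q(z)=s_y^{-2}\int\phi_1(w,z,y)(y-\bar y)\,dw\,dy
$$

is a treatment bridge, and $\|q\|\le C\|\phi_1\|$. By (6) there is a square integrable outcome bridge. Let $h$ be the one of minimum norm. Let $d$ be the minimum norm solution of $Dd=1-\pi$, which exists because $q-1$ is a solution.

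Put $\psi(w,z)=\int\phi_1\,dy-\bar yq(z)$. By (4), $D\psi(w,\cdot)=-F(\cdot,w)$. By (6),

$$
(T\otimes D)\psi=-m\otimes(1-\pi)=-(T\otimes D)(h\otimes d).
$$

The function $h\otimes d$ lies in the closure of the range of $T^*\otimes D^*$, so it is orthogonal to $\psi+h\otimes d$. Hence

$$
\|h\|\,\|d\|\le\|\psi\|\le C\|\phi_1\|.
$$

Now $d+1$ is a treatment bridge, and $\|d\|\ge\kappa^{-2}$ because $1-\pi\ge1/\kappa$. Thus $Q\le C\|d\|^2$, and

$$
HQ\le C(\|q\|^2+\|h\|^2\|d\|^2)\le C\|\phi_1\|^2 .
$$

Integrate over $x$ and take the gradient with variance $V$. ∎

**Proof of Theorem 2.** Let $\omega_h$ and $\omega_q$ be the two terms of $\omega(r,\varepsilon)$. Write the density (1) as $j(u,x,z,a)f_a(w,y\mid u,x)$. Any density $j$, together with conditional densities $f_0,f_1$ having a common $w$-margin, defines a law in the model.

*Outcome equation.* As a function of $m\in L_1$, the quantity $\omega_h$ is a seminorm. It is at most $r\|\cdot\|_1$, and its value at $Th$ is at most $\varepsilon\|h\|$. The Hahn–Banach theorem gives $\xi(u,x)$ with

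$$
|\xi|\le r,\qquad\|T^*\xi\|\le\varepsilon,\qquad\int\xi m=\omega_h .
$$

The function $\bar\xi(x)=\int\xi\,du=\int T^*\xi\,dw$ has norm at most $\min(r,\varepsilon)$. So $\xi^\circ=\xi-\bar\xi$ satisfies

$$
|\xi^\circ|\le2r,\qquad\|T^*\xi^\circ\|\le C\varepsilon,\qquad\int\xi^\circ m\ge\omega_h-\min(r,\varepsilon).
$$

Let $J(x)=\int j(u,x,z,0)\,du\,dz$, let $\nu(z\mid x)$ be the density of $Z$ given $A=0$ and $X=x$, and let $\Delta(w,y,x)=\int\xi^\circ f_0\,du$. Change only the untreated arm, to

$$
j'(u,x,z,0)=j(u,x,z,0)+t\,\xi^\circ\nu,\qquad
f_0'=f_0-\frac tJ\Big(\Delta-\int\Delta\,dy\Big).
$$

For a small constant $t>0$ this law lies in $\mathcal N_r$. The mean changes by $t\int\xi^\circ m$. Since $\int\xi^\circ du=0$ and $\int j(u,x,z,0)\,du=J\nu$, the observed density in the untreated arm changes by exactly

$$
t\nu\Delta-t\nu\Big(\Delta-\int\Delta\,dy\Big)=t\,\nu\,T^*\xi^\circ .
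$$

*Treatment equation.* In the same way there is $\eta(u,x)$ with $|\eta|\le r$, $\|D^*\eta\|\le\varepsilon$ and $\int\eta=\omega_q$. Change only $f_1$, to

$$
f_1'=f_1+t\,\eta(u,x)(y-\bar y)/p(u,x).
$$

For a small constant $t$ this law lies in $\mathcal N_r$. The mean changes by $ts_y^2\omega_q$, and the observed density in the treated arm changes by $t(y-\bar y)D^*\eta$.

*Lower bound.* From $\|1-Dq\|_1\ge1-\kappa\|q\|$ we get $\omega_q\ge\min(r,\varepsilon)/\kappa$. So one of the two laws moves the mean by at least $c\,\omega(r,\varepsilon)$. Both have observed $\chi^2$ divergence at most $Ct^2\varepsilon^2$ from $P$. Taking $\varepsilon=0$ proves the last claim of the theorem. For $\varepsilon=n^{-1/2}$ and a small constant $t$, the samples are within total variation $1/2$, and the two-point inequality gives the lower bound.

*Upper bound.* For $P'\in\mathcal N_r$, let $m'$ be its outcome regression and $\delta=p'(u,x)-p(u,x)$. Then $|\delta|\le\kappa r$ and $|m'-m|\le r$. For any $h,q\in L_2$, put $\psi=(1-A)h+AqY$. Then

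$$
\mu(P')-\mu=\int\delta m+\int p\,(m'-m)+\int\delta\,(m'-m),
$$

$$
E_{P'}\psi-E_P\psi=\int\delta\,Th+\int p\,(m'-m)\,Dq .
$$

The estimator $\mu+n^{-1}\sum_i\psi(O_i)-E_P\psi$ thus has absolute bias at most $Cr(\|m-Th\|_1+\|1-Dq\|_1+r)$. Its standard deviation is at most $Cn^{-1/2}(\|h\|+\|q\|)$. Minimize over $h$ and $q$. ∎

The next two lemmas concern the model of Section 3 under Assumption 4.

**Lemma 3.** *A square integrable $\phi(O)$ is a gradient if and only if*

$$
E_{p',g}\,\phi=\mu(p')\qquad\text{and}\qquad E_{p,g'}\,\phi=\mu \tag{9}
$$

*for all collections $p'=(p_j')$ and $g'=(g_j')$ of bounded conditional densities with the same arguments as $p$ and $g$.*

*Proof.* Let $\rho_k=\prod_{j\le k}p_j'/p_j$ and $\rho_0=1$. Then $\rho_k-\rho_{k-1}$ is an admissible perturbation of $p_k$, so $\sigma=\rho_{K+1}-1$ is a score. For it, $E[\phi\sigma]=E_{p',g}\phi-E\phi$ and $\dot\mu(\sigma)=\mu(p')-\mu$. This gives the first identity. The second follows in the same way, because $\mu$ does not depend on $g$.

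Conversely, (9) with a single factor perturbed is the gradient equation for that perturbation, and the gradient equation is linear in the score. ∎

**Lemma 4.** *Let $\phi$ be a gradient. There are square integrable functions $F_k(\bar u_k',\bar x_k,\bar w_k)$ and $G_k(\bar u_k,\bar x_k,\bar z_{k-1})$, with $F_0=0$, such that for $1\le k\le K$, $j\in\{k-1,k\}$ and almost every $(\bar u_k,\bar u_k',\bar x_k)$,*

$$
D_j[G_k(\bar u_k,\cdot)](\bar u_j')=M_k(\bar u_k)+T_k[F_j(\bar u_j',\cdot)](\bar u_k), \tag{10}
$$

*where covariates are suppressed. Moreover, with all treatments set to one,*

$$
\int\phi\,\Gamma_K\,d\bar z_K=y+F_K. \tag{11}
$$

*Proof.* We first construct versions of $F_k$ and $G_k$ that depend on the treatment history.

*Step 1.* Let $\Phi=\int\phi\,\Gamma_K\,d\bar z_K-I_Ky$. The first identity in (9) says that

$$
\sum_{\bar a_K}\int\Phi\prod_{j\le K+1}p_j'\,d\bar r_{K+1}=0 .
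$$

Take all $p_j'$ equal to one except a single factor, and let that factor vary freely. Varying $p_{K+1}'$ shows that $\Phi$ does not depend on $y$. Call it $F_K(\bar r_K,\bar a_K)$, which gives (11). Varying $p_K'$ then shows that $\sum_{a_K}F_K$ does not depend on $r_K$. Continuing backward, we obtain

$$
\sum_{a_k}F_k(\bar r_k,\bar a_k)=F_{k-1}(\bar r_{k-1},\bar a_{k-1}),\qquad 1\le k\le K. \tag{12}
$$

Taking all factors equal to one gives $F_0=0$.

*Step 2.* Let $G_K=\int\phi\,\Pi_{K+1}\,d\bar w_K\,dy$. Apply the same argument to the second identity in (9), with all but one of the $g_j'$ uniform. Varying $g_K'$ shows that $G_K$ does not depend on $s_K$. Varying $g_{K-1}'$ shows that $\int G_K\,dl_K$ does not depend on $s_{K-1}$. Continuing backward, we obtain

$$
\int G_k(\bar l_k,\bar s_{k-1})\,dl_k=G_{k-1}(\bar l_{k-1},\bar s_{k-2}),\qquad 2\le k\le K. \tag{13}
$$

All these functions are square integrable, because the factors are bounded.

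*Step 3.* Let $\Gamma_k^*$ be $\Gamma_k$ evaluated at a second confounder history $\bar u_k'$ and the same covariates. Fix $k$. Integrate $\phi\,\Pi_{K+1}\Gamma_K^*$ over $\bar w_K$, $\bar z_K$, $y$, and over $(u_i,u_i',x_i,a_i)$ for all $i>k$. The integral converges absolutely almost everywhere, and we compute it in two orders.

Integrating first over $(\bar w_K,y)$ leaves $G_K\Gamma_K^*$. For $i=K,\dots,k+1$ in turn, integrate over $s_i$ and $u_i'$, which removes $g_i$, and then over $l_i$, using (13). The result is the left side of (14) below.

Integrating first over $\bar z_K$ leaves $\{I_Ky+F_K(\bar u_K',\bar x_K,\bar w_K,\bar a_K)\}\Pi_{K+1}$. The first term yields $I_kM_k$. In the second, integrate over $y$. Then, for $i=K,\dots,k+1$ in turn, sum over $a_i$ using (12) and integrate over $(r_i,u_i')$, which removes $p_i$. Hence

$$
\int G_k(\bar l_k,\bar s_{k-1})\,\Gamma_k^*\,d\bar z_k
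=I_kM_k(\bar l_k)+\int F_k(\bar u_k',\bar x_k,\bar w_k,\bar a_k)\,\Pi_k\,d\bar w_k . \tag{14}
$$

Set $a_1=\dots=a_{k-1}=1$. Taking $a_k=1$ in (14) gives (10) for $j=k$. Summing (14) over $a_k$ and using (12) gives (10) for $j=k-1$. ∎

**Proof of Theorem 3.** Fix $\bar x_k$ outside a null set.

(i) Suppose that treatment equation $k$ is not inherited. Let $(\xi_{k-1},\xi_k)$ be the component of $(1,1)$ orthogonal to all pairs $(D_{k-1}v,D_kv)$ with $v\in L_2(\bar z_{k-1})$. Its squared norm is $\delta=\int\xi_{k-1}+\int\xi_k$, and $\delta>0$.

Multiply (10) by $\xi_j(\bar u_j')$, integrate over $\bar u_j'$, and add over $j=k-1,k$. The left side vanishes, because $G_k(\bar u_k,\cdot)\in L_2(\bar z_{k-1})$. Therefore

$$
h_k=-\frac1\delta\sum_{j=k-1}^{k}\int F_j(\bar u_j',\cdot)\,\xi_j(\bar u_j')\,d\bar u_j'
$$

satisfies $T_kh_k=M_k$. It is square integrable by Cauchy–Schwarz.

(ii) For $k=K$, equation (11) shows that $q_K=s_y^{-2}\int\phi\,(y-\bar y)\,d\bar w_K\,dy$ is a solution.

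Let $k<K$, and suppose that outcome equation $k+1$ is not inherited. Let $\eta(\bar u_{k+1},x_{k+1})\ne0$ be the component of $M_{k+1}$ orthogonal to all $T_{k+1}v$ with $v\in L_2(\bar w_k)$. Take (10) at time $k+1$ with $j=k$, multiply by $\eta$, and integrate over $(\bar u_{k+1},x_{k+1})$. The last term vanishes, because $F_k(\bar u_k',\cdot)\in L_2(\bar w_k)$. Therefore

$$
q_k=\|\eta\|^{-2}\int G_{k+1}\,\eta\;d\bar u_{k+1}\,dx_{k+1}
$$

is a square integrable solution of $D_kq_k=1$.

For the converse we verify (9). Under $(p',g)$, integrating over $\bar z_k$ replaces $q_k\Gamma_k$ by $D_kq_k=1$. So the $k$th summand of (7) has the mean of $h_{k+1}-h_k$ under $p'$ with all treatments set to one. The sum telescopes to $\mu(p')$.

Under $(p,g')$, the $k$th summand has mean

$$
\int(D_k'q_k)\Big\{\int(h_{k+1}-h_k)\,\Pi_{k+1}\,d\bar w_k\,dr_{k+1}\Big\}d\bar l_k,
$$

where $D_k'$ is formed from $g'$. The expression in braces is $M_k-M_k=0$. Finally, $Eh_1=\int M_1\,dl_1=\mu$. ∎

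**Proof of Corollary 2.** The ranges in Definition 2 are finite dimensional and hence closed. Suppose that a gradient $\phi$ exists. Treatment equation 1 is never inherited, so Theorem 3 gives $h_1$ and $q_2$. If outcome equation 2 is inherited, then (b) holds. If neither equation at time 2 is inherited, then (a) holds.

Otherwise treatment equation 2 is inherited, which gives $v$. Put

$$
\tilde h(\bar w_2,y)=\int\Big\{\int\phi\,\big|_{a_1=1,a_2=0}\;g_1(z_1,1\mid u_1')\,d\bar z_2-F_1(u_1',w_1)\Big\}du_1' .
$$

Since $G_2=\int\phi\,\Pi_3\,d\bar w_2\,dy$ does not depend on $s_2$, equation (10) with $k=2$ and $j=1$ gives

$$
\int\tilde h\,\Pi_3\,d\bar w_2\,dy=M_2\qquad\text{at }(a_1,a_2)=(1,0).
$$

This is the equation in (c).

Conversely, case (a) is covered by Theorem 3. In case (b), integrating outcome equation 2 over $l_2$ shows that the same function solves outcome equation 1. We may then take $h_1=h_2$, and $q_1$ drops out of (7) and of its verification.

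In case (c) we check (9) for (8). Under $(p',g)$, the identities $D_1v=D_2v=1$ give mean $\mu(p')$ to $A_1A_2vY$, and mean zero to both $A_1(1-A_2)v\tilde h$ and $(1-A_1v)h_1$. Under $(p,g')$ and for $a_1=1$, integrating $a_2y+(1-a_2)\tilde h$ against $\Pi_3$ over $(\bar w_2,y)$ gives $M_2$ for either value of $a_2$. Since $\int M_2\,dl_2=T_1h_1$, the second term of (8) has mean zero, while $Eh_1=\mu$. ∎

**Proof of Theorem 4.** Let $e_j(t)=\sqrt2\cos(2\pi jt)$, and let $U=(U_j)_{j\ge1}$ be independent fair signs. For $0\le\rho_j\le2^{-j}/10$ and $b_j,c_j\in\{\pm2^{-j}\}$, put $\mu=\sum_j\rho_j^2b_jc_j$ and

$$
f_1(w,y\mid u)=1+\mu y+\sum_j\rho_ju_j\{e_j(w)+b_jy\},
$$

$$
g(z,a\mid u)=\frac12\Big[1+\sum_j\rho_ju_j\{a\,e_j(z)-(2a-1)c_j\}\Big].
$$

Let $Y(0)$ be an independent fair sign. Then $E[Y(1)]=\mu$, and (2) is solved by

$$
h=\mu+\sum_jb_je_j,\qquad q=2+2\sum_jc_je_j .
$$

The observed density is

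$$
\frac12\Big[1+\sum_j\rho_j^2\big\{a\,e_j(z)\big(e_j(w)+b_jy\big)-(2a-1)c_je_j(w)\big\}\Big]. \tag{15}
$$

All these laws lie in $\mathcal P$. The observed density is affine in $(b_j,c_j)$, whereas $\mu$ contains the product $b_jc_j$.

We choose the parameters inductively, along with sample sizes $n_j$, starting from $n_0=1$. Let $P^{(j)}$ be the law with $\rho_i=0$ for $i>j$. It depends on $U$ only through finitely many classes. Let $\varphi$ be the influence function of $\hat\mu_n$ at $P^{(j-1)}$.

If $\rho_j^2=M/\sqrt n$, the observed density ratio of $P^{(j)}$ to $P^{(j-1)}$ is $1+Mn^{-1/2}\sigma$, where $\sigma$ is bounded and affine in $(b_j,c_j)$. By Le Cam's third lemma, along this sequence of laws,

$$
\sqrt n\{\hat\mu_n-\mu(P^{(j)})\}\rightsquigarrow N\big(M\{E[\varphi\sigma]-b_jc_j\},\ \operatorname{Var}\varphi\big).
$$

Over the four choices of $(b_j,c_j)$, the average of $\operatorname{sign}(b_jc_j)\{E[\varphi\sigma]-b_jc_j\}$ is $-4^{-j}$. So one choice has $|E[\varphi\sigma]-b_jc_j|\ge4^{-j}$, and we fix it. Take $M$ large and then $n=n_j>n_{j-1}$ large, so that $\rho_j\le2^{-j}/(10n_{j-1})$ and

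$$
P^{(j)}\{\sqrt{n_j}\,|\hat\mu_{n_j}-\mu(P^{(j)})|>j+1\}\ge0.8 .
$$

Let $P$ be the law with all the chosen parameters. Then $\sum_{i>j}\rho_i^2\le1/(100n_j^2)$. By (15), samples of size $n_j$ from $P$ and $P^{(j)}$ are within total variation $0.1$. Also $\sqrt{n_j}\,|\mu(P)-\mu(P^{(j)})|\le1$. Hence

$$
P\{\sqrt{n_j}\,|\hat\mu_{n_j}-\mu(P)|>j\}\ge0.7\qquad\text{for every }j.\qquad ∎
$$

## Appendix B: A Larger Class of Functionals

We return to a point exposure under Assumptions 1 and 3. Let $m_a=E[Y(a)\mid U,X]$, $\pi_1=\pi$ and $\pi_0=1-\pi$. Consider

$$
\theta=E[\Lambda(\pi,m_0,m_1,X)],
$$

where $\Lambda$ is bounded and has bounded continuous derivatives $\Lambda_\pi,\Lambda_0,\Lambda_1$ in its first three arguments. Lemma 1 applies to $\theta$, and ratios of such averages are covered by linearization. We suppress $x$ and write $\Lambda(u)$ for the value at $(\pi(u),m_0(u),m_1(u))$.

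The bridges for arm $b$ solve $Th^{(b)}=m_b$ and $E[I(A=b)q^{(b)}\mid U,X]=1$. Call $\Lambda$ *bi-affine at $x$* if there are constants $c_a,c_{ab}$ such that, for almost every $u$, $\Lambda$ and its three derivatives agree with those of

$$
\sum_{a=0}^1\pi_a(c_a+c_{a0}m_0+c_{a1}m_1).
$$

**Theorem 5.** *Suppose that $\theta$ is $\sqrt n$-estimable at $P$. The following hold for almost every $x$.*

*(i) For almost every $(u,u')$,*

$$
\Lambda(u)+\Lambda_\pi(u)\{\pi(u')-\pi(u)\}=\Lambda(u')+\sum_b\Lambda_b(u')\{m_b(u)-m_b(u')\}. \tag{16}
$$

*(ii) If $\pi$ is not constant in $u$ and $1,m_0,m_1$ are linearly independent, then $\Lambda$ is bi-affine at $x$.*

*(iii) If $\pi$ is not constant in $u$ and $\Lambda$ is bi-affine at $x$, then both bridges for arm $b$ exist at $x$ whenever $c_{1-b,b}\ne0$.*

*Conversely, suppose that $\Lambda$ is bi-affine at almost every $x$ and that the bridges for arm $b$ exist wherever $c_{1-b,b}\ne0$. Let $\phi^{(b)}$ be the analogue of (5) for arm $b$. Then*

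$$
c_A+c_{AA}Y+\sum_bc_{1-b,b}\{\phi^{(b)}-I(A=b)Y\}
$$

*is a gradient whenever it is square integrable.*

*Proof.* Put $B_a=\Lambda+\Lambda_\pi(a-\pi)$. Perturbing the three factors as in Lemma 2 shows that a square integrable $\phi$ is a gradient of $\theta$ exactly when

$$
\int\phi f_a\,dw\,dy=B_a(u),\qquad\int\phi\,g(z,a\mid u)\,dz=\Lambda_a(u)y+k_a(u,w), \tag{17}
$$

for some $k_0,k_1$ with $k_0+k_1=\Lambda-\Lambda_0m_0-\Lambda_1m_1$. Integrating $\phi\,f_a(w,y\mid u)\,g(z,a\mid u')$ in two orders gives

$$
\pi_a(u')B_a(u)=\Lambda_a(u')m_a(u)+T[k_a(u',\cdot)](u). \tag{18}
$$

The sum of (18) over $a$ is (16), which proves (i).

(ii) The left side of (16) is $\pi_0(u')B_0(u)+\pi_1(u')B_1(u)$. Two values of $u'$ with different propensities show that $B_a=c_a+c_{a0}m_0+c_{a1}m_1$ for some constants. Comparing coefficients of $m_b(u)$ gives $\Lambda_b=\sum_a\pi_ac_{ab}$. By the definition of $B_a$, we also have $\Lambda=\pi_0B_0+\pi_1B_1$ and $\Lambda_\pi=B_1-B_0$.

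(iii) For $a=1$, equation (18) becomes

$$
T[k_1(u',\cdot)]=\pi_1(u')(c_1+c_{10}m_0)-\pi_0(u')c_{01}m_1 .
$$

Use two values of $u'$ again, and note that $T1=1$. It follows that $c_{10}m_0$ and $c_{01}m_1$ lie in the range of $T$.

Differencing (17) in $y$ shows that $\Lambda_b=\pi_bc_{bb}+(1-\pi_b)c_{1-b,b}$ lies in the range of $q\mapsto\int q(z)g(z,b\mid\cdot)\,dz$. So does $\pi_b$, and hence so does the constant $c_{1-b,b}$.

For the converse, the stated function satisfies (17) with

$$
k_a=\pi_a\{c_a+c_{a,1-a}h^{(1-a)}\}-\pi_{1-a}\,c_{1-a,a}\,h^{(a)}.\qquad ∎
$$

Let $\tau=m_1-m_0$. For the average treatment effect, $\Lambda=\tau$ is bi-affine with $c_{01}=1$ and $c_{10}=-1$. All four bridges are therefore necessary wherever treatment depends on $U$, even if the true effect is constant. The effect on the treated requires the two bridges of the untreated arm.

For the overlap-weighted effect $\theta=E[\pi(1-\pi)\tau]/E[\pi(1-\pi)]$, equation (16) reads

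$$
\{\tau(u)-\theta\}\{\pi(u')-\pi(u)\}^2=0 .
$$

For the variance of $\tau(U,X)$ it reads $\{\tau(u)-\tau(u')\}^2=0$. Outside these degenerate cases neither quantity is $\sqrt n$-estimable, even when all four bridges exist.
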